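\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\def\al{\alpha}
\def\om{\Omega}
\def\pa{\partial}
\def\E{\mathcal E}
\def\C{\mathcal C}
\def\L{\mathcal L}
\def\Z{\mathbb Z}
\def\Ex{\mathbb E}
\def\Pb{\mathbb P}
\def\wtw{\widetilde W}
\def\whw{\widehat W}

\begin{document}
\title[Channels and primal constraints]{Counting Channels: Lower and Upper Bounds for the Coarse Space of FETI-DP in Arbitrary Planar Media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate from both sides the number of primal constraints that FETI-DP needs for a planar diffusion problem with an arbitrary positive scalar coefficient. The subdomains are squares. The discretization is conforming, or a composite finite element (FE) and discontinuous Galerkin (DG) method on nonmatching meshes of comparable sizes. A channel is a set that crosses a block of subdomains and conducts $\tau$ times better than it leaks. For $\tau$ above a fixed constant, we prove that every local scaling needs a number of constraints proportional to the number of disjoint channels to keep the largest eigenvalue below $c\tau$. Conversely, proportionally many constraints give a condition number $C\tau$, with a scaling whose range is larger by a constant factor. Both counts hold up to $O(1)$ constraints per subdomain, and no constant depends on the coefficient or on $H/h$. For conforming elements on uniform meshes with i.i.d.\ cell coefficients of any law, we deduce that $O(1)$ constraints per subdomain, on average, give a bounded condition number with this scaling.
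\end{abstract}
\maketitle

\section{Introduction}

Let $\om=(0,1)^2$ and $f\in L^2(\om)$. Our model problem is to find $u^*\in H^1_0(\om)$ with
\begin{equation}\label{model}
\int_\om\al\nabla u^*\cdot\nabla v\,dx=\int_\om fv\,dx\qquad\text{for all }v\in H^1_0(\om).
\end{equation}
The coefficient $\al$ is positive and constant on each fine triangle, and otherwise arbitrary. We ask how large the coarse space of a FETI-DP method has to be for a given $\al$, and which features of $\al$ decide this.

The composite FE/DG method uses continuous elements in the subdomains and couples them by interior penalties, so that the meshes need not match. FETI-DP \cite{FL01,MT01,TW05} was adapted to it by Dryja, Galvis and Sarkis \cite{DGS13,DGS15}. Following the boundary layer analysis of Pechstein and Scheichl \cite{PS08,PS11}, Du, Ma, Rahman and Xu \cite{DMRX} bounded the condition number by $C(H/h)^2$ times the largest contrast of $\al$ in the layer of elements along a subdomain boundary. Their experiments show that the contrast does enter when islands lie on the edges. They ask how to remove it, and report that the pointwise weights of \cite{PS08} fail to do so.

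Adaptive methods \cite{MS07,KRR16,PD17,KCW17} reach a prescribed condition number by adding constraints selected by local eigenvalue problems. The number of these constraints is known only after the computation. It is commonly explained by channels of high conductivity. This explanation is rigorous for a fixed two-phase geometry as the contrast tends to infinity \cite{GE10}, and it underlies the heuristic coarse spaces of \cite{HKLW}. We know of no result that makes it quantitative for general coefficients, or that shows the channels to be an obstruction for every scaling.

We give such a result. We define channels through effective conductances, without reference to phases or thresholds, and let $\nu_\ell(\tau)$ count the disjoint channels of length $\ell H$ and strength above $\tau$. Let $k(\rho,\tau)$ be the least number of constraints, besides the corner values, with which some scaling that reaches $\rho$ subdomains beyond an edge has all eigenvalues at most $\tau$. Theorem~\ref{main} states that, for $N$ square subdomains, $\tau\ge\tau_0$ and $\ell\ge3\rho+6$,
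\[
k(\rho,c\tau)\ge c\,\nu_\ell(\tau)-CN,\qquad k(5\ell,C\tau)\le C\big(\nu_\ell(\tau)+N\big).
\]
The first inequality covers the weights of \cite{DMRX}, pointwise weights and deluxe scaling, with arbitrary constraints. The second says that channels are the only obstruction, provided that the scaling may use patches of subdomains. It holds for every $\ell$ that divides $1/H$. The two ranges differ by a constant factor, and we do not claim the second inequality for scalings confined to an edge.

Two consequences follow. First, the number of channels in a block is bounded by the square root of its effective anisotropy (Corollary~\ref{aniso}). Edge islands with arbitrary values therefore cost only $O(1)$ constraints per subdomain, while pointwise weights can need of order $H/h$ (Examples~\ref{islands} and~\ref{snakes}). Second, for conforming elements on uniform meshes, a random medium that is invariant under quarter turns and generated by independent variables within $r$ mesh cells has on average $O(r)$ channels per subdomain, whatever its law (Theorem~\ref{random}). Small adaptive coarse spaces in random media were observed in \cite{KCW17}. The estimates of high contrast homogenization \cite{AKL} hold in all dimensions, but only above a length scale that grows with the contrast.

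Several ingredients are borrowed. The streamline decomposition goes back to \cite{BSST}, the weight built from a harmonic cutoff to \cite{GE10}, and the criterion in Lemma~\ref{poincare} is modeled on Muckenhoupt's \cite{Mu72}. That lemma is related to the higher order Cheeger inequalities for planar graphs \cite{LOT}. Gluing local projections by a partition of unity is familiar from \cite{BL11}. Lemma~\ref{rsw} is a Russo--Seymour--Welsh estimate. Such estimates for resistances appear in \cite{BDG}, the use of crooked crossings in \cite{BR06}, and a descent through the scales in \cite{KT23}.

Section 2 presents the discretization, and Section 3 the preconditioners and the channels. The main theorem is proved in Section 4. Section 5 treats random media, and Section 6 contains examples. The constants $c,C,\tau_0$, and those implied by $\simeq$, depend only on the shape regularity and quasi-uniformity of the meshes, the ratio of neighboring mesh sizes, and the penalty parameter.

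\section{DG Discretization}

Divide $\om$ into $N$ squares $\om_i$ of side $H$. Each has a shape regular, quasi-uniform triangulation of size $h_i$, with $h_i\simeq h_j$ for neighbors. Let $V_h(\om_i)$ be the continuous piecewise linear functions on it, and $V_h=\prod_iV_h(\om_i)$. On a common edge $E$ of $\om_i$ and $\om_j$, let $\al_E$ and $h_E$ be the harmonic means of the two coefficients and of the two mesh sizes, and let $l_E=2$. On an edge $E\subset\pa\om$ we take the one-sided values and $l_E=1$.

An element $w_i$ of the local space $W_i$ consists of $u_i\in V_h(\om_i)$ and, for each interior edge $E$ of $\om_i$, a piecewise linear function $u_i^E$ on the neighbor's mesh of $\bar E$. We call $u_i^E$ a copy, and put $u_i^E=0$ on $\pa\om$. The local quadratic forms of \cite{DMRX} are
\begin{align*}
d_i(w_i)&=\int_{\om_i}\al|\nabla u_i|^2dx+\sum_{E\subset\pa\om_i}\frac{\delta}{l_Eh_E}\int_E\al_E(u_i^E-u_i)^2ds,\\
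a_i'(w_i)&=d_i(w_i)+\sum_{E\subset\pa\om_i}\frac2{l_E}\int_E\al_E\frac{\pa u_i}{\pa n_i}(u_i^E-u_i)\,ds.
\end{align*}
Put $W=\prod_iW_i$ and $a'=\sum_ia_i'$. Let $\whw\subset W$ be the subspace where every copy equals the trace of the neighbor. We identify $\whw$ with $V_h$. The restriction of $a'$ to it is the DG form for \eqref{model}. Since $\al_E\le2\al|_{\om_i}$ and $h_E\le2h_i$, the inverse trace inequality gives
\begin{equation}\label{equiv}
a_i'\simeq d_i\quad\text{on }W_i
\end{equation}
for a sufficiently large $\delta$, which we fix; see \cite[Lemma 2.1]{DMRX}.

We associate a network $G$ with $V_h$. Its nodes are the nodes of all the meshes. A mesh edge $e$ has conductance $c_e=\sum_{T\supset e}\al_T$, summed over the triangles of its own mesh. Suppose that segments $e,e'$ of the two meshes on $E$ overlap in a segment $\sigma$ of positive length. We then join the first (left or lower) endpoints of $e$ and $e'$ by a \emph{link} of conductance $h_E^{-1}\int_\sigma\al_E$. After the subdomains are shrunk slightly, the links can be drawn without crossings. Thus $G$ is a plane network.

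Write $[u]_e$ for the difference of $u$ along $e$. For a rectangular union $Q$ of subdomains, let $G_Q$ be the part of $G$ belonging to them, and put
\[
\E_Q(u)=\sum_{e\in G_Q}c_e[u]_e^2,\qquad
\E_Q^\pa(u)=\sum_{e=pp'\subset\pa Q\cap\pa\om}c_e\big(u(p)^2+u(p')^2\big).
\]
Let $d_Q(w)$ be the sum of the $d_i(w_i)$ over $Q$, without the penalty terms on $\pa Q\setminus\pa\om$.

\begin{lemma}\label{network}
For $u\in V_h$ we have $d_Q(u)\simeq\E_Q(u)+\E^\pa_Q(u)$. Without the terms on $\pa\om$, the left side is equivalent to $\E_Q(u)$.
\end{lemma}
\begin{proof}
On a shape regular triangle, the Dirichlet integral is equivalent to the sum of the three squared differences. On $\sigma=e\cap e'$, the jump of $u$ differs from its difference along the link by at most $|[u]_e|+|[u]_{e'}|$. The links that meet $e$ in this way have total conductance at most $Cc_e$, so these errors are controlled by the interior energies. The terms on $\pa\om$ are compared by mass lumping.
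\end{proof}

We also allow the \emph{conforming variant}. Here the meshes match, $W_i=V_h(\om_i)$, there are no terms on interior edges, and $\whw=V_h$ consists of the continuous functions. In $G$, coincident nodes are identified and there are no links. Sections 3 and 4 apply to both cases, with references to copies and links ignored in the second.

\section{FETI-DP Preconditioners and Channels}

\subsection{FETI-DP Problem}
Let $\wtw\subset W$ be the subspace where the continuity conditions defining $\whw$ hold at the endpoints of the edges. The form $a'$ is positive definite on $\wtw$. The jump operator $B$ records the differences $u_i-u_j^E$ and $u_i^E-u_j$ at the remaining nodes of each interior edge. In the conforming variant it records $u_i-u_j$. It maps $\wtw$ onto a space $X=\prod_EX_E$, and its kernel is $\whw$.

Additional primal constraints are arbitrary linear conditions on the jump. They define a subspace $Y\subset X$, and their number is $\operatorname{codim}Y$. If $\widetilde A$ is the matrix of $a'$ on $B^{-1}Y$, the FETI-DP operator $F=B\widetilde A^{-1}B^T$ acts on multipliers in the dual of $Y$.

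\subsection{FETI-DP Preconditioner}
A \emph{scaling} is a linear map $\L:X\to\wtw$ with $B\L=I$. It has \emph{range} $\rho$ if, for $x\in X_E$, the function $\L x$ vanishes on all subdomains that are more than $\rho$ rows or columns away from both subdomains at $E$. The preconditioner is $M^{-1}=\L^T\widetilde A\L$. The usual Dirichlet preconditioners are obtained when $\L$ is $B_D^T$ followed by discrete harmonic extension. They have range $0$, both for diagonal and for deluxe weights.

On $Y$, the quadratic form of $F^{-1}$ is $\min\{a'(w):Bw=x\}$, and that of $M^{-1}$ is $a'(\L x)$. Hence
\begin{equation}\label{spec}
\lambda_{\min}(M^{-1}F)\ge1,\qquad
\lambda_{\max}(M^{-1}F)=\sup_{w\in B^{-1}Y}\frac{a'(\L Bw)}{a'(w)}.
\end{equation}
We denote by $k(\rho,\tau)$ the least codimension of a subspace $Y$ such that $a'(\L Bw)\le\tau a'(w)$ on $B^{-1}Y$ for some scaling $\L$ of range $\rho$.

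\subsection{Channels}
Let $\ell$ divide $1/H$, and group the subdomains into \emph{coarse squares} of side $\ell H$. A coarse square together with its neighbors above and below, where these exist, is a \emph{block}. Its left and right sides are its \emph{ends}, and its bottom and top are its \emph{walls}. Exchanging the two directions gives a second family of blocks. In proofs we describe only the first.

A \emph{channel} of a block $Q$ is a function $u$ from the nodes of $G_Q$ to $[0,1]$ that vanishes on the walls. Its \emph{core} is the subnetwork induced by $\{u=1\}$. Its conductance is
\[
\C(u)=\min\Big\{\sum_{e\text{ in the core}}c_e[\zeta]_e^2:\ \zeta=0\text{ on the left end},\ \zeta=1\text{ on the right end}\Big\},
\]
and its leakage is $\E_Q(u)$. Let $\nu_Q(\tau)$ be the largest number of channels with disjoint supports that satisfy
\begin{equation}\label{strong}
\C(u)>\tau\,\E_Q(u).
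\end{equation}
Finally, $\nu_\ell(\tau)$ is the sum of $\nu_Q(\tau)$ over the $2N/\ell^2$ blocks.

\section{Estimates for the Number of Constraints}

\begin{theorem}\label{main}
There are constants $c,C,\tau_0$ such that, for every coefficient, every $\ell$ dividing $1/H$ and every $\tau\ge\tau_0$,
\begin{align}
k(\rho,c\tau)&\ge c\,\nu_\ell(\tau)-CN/\ell\qquad\text{if }3\rho+6\le\ell,\label{lower}\\
k(5\ell,C\tau)&\le C\big(\nu_\ell(\tau)+N/\ell^2\big).\label{upper}
\end{align}
\end{theorem}
\begin{proof}
Use \eqref{spec} with Lemmas~\ref{lowerlem} and~\ref{upperlem} below. For \eqref{lower}, note that a subspace of $\wtw$ of dimension greater than $\operatorname{codim}Y$ contains a nonzero $w$ with $Bw\in Y$.
\end{proof}

\begin{lemma}\label{lowerlem}
Let $\L$ have range $\rho$, with $3\rho+6\le\ell$, and let $\tau\ge\tau_0$. There is a subspace of $\wtw$ of dimension at least $c\nu_\ell(\tau)-CN/\ell$ whose nonzero elements satisfy $a'(\L Bw)>c\tau a'(w)$.
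\end{lemma}
\begin{proof}
Fix a block $Q$, number its columns of subdomains $1,\dots,\ell$, and put $m=2\rho+4$. Take $\nu_Q(\tau)$ disjoint channels $u_a$ that satisfy \eqref{strong}. Discard those whose support contains a node at a subdomain corner on the left side of column $2$ or on the right side of column $m$. At most $C\ell$ are lost. Let $u=\sum_ab_au_a$ be a combination of the others. Each edge meets at most two supports, so
\begin{equation}\label{two}
\E_Q(u)\le2\sum_ab_a^2\E_Q(u_a).
\end{equation}

Extend $u$ by zero outside $Q$. In the subdomains of $Q$ in columns $2,\dots,m$, let $w_i$ consist of $u$ and the traces of $u$ from the neighbors. Put $w_i=0$ in all other subdomains. Then $w\in\wtw$. Since $u$ vanishes on the walls, \eqref{equiv} and Lemma~\ref{network} give $a'(w)\le C\E_Q(u)$. For the same reason, $Bw$ is supported on the left side of column $2$ and the right side of column $m$.

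It follows that $\L Bw$ vanishes in columns $\rho+3$ and $3\rho+6$. Thus $\hat u=w-\L Bw\in V_h$ equals $u$ in the first of these columns of $Q$, and zero in the second. Restrict $\hat u$ to the core of $u_a$. Replace it by $b_a$ to the left of column $\rho+3$, and by $0$ to the right of column $3\rho+6$. This does not increase its energy, so that energy is at least $b_a^2\C(u_a)$. The cores are disjoint, and by \eqref{strong} and \eqref{two},
\[
a'(\hat u)\ge c\sum_ab_a^2\C(u_a)\ge c\tau\E_Q(u)\ge c\tau a'(w).
\]
For large $\tau_0$, the triangle inequality yields $a'(\L Bw)>c\tau a'(w)$ when $w\neq0$. The map $(b_a)\mapsto w$ is injective, because each core crosses column $2$.

Sort the blocks by direction and by their position modulo $6$ in the grid of coarse squares. One of these classes carries at least $\nu_\ell(\tau)/72$ channels. Within a class, the functions $w$ of different blocks have disjoint supports, and so do the functions $\L Bw$. The direct sum of the corresponding spaces proves the lemma.
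\end{proof}

For the upper bound we decompose a current into streamlines. Consider a network drawn without crossings in a rectangle, with terminal nodes on the left and right sides. Let $0\le v\le1$ be a function on the nodes, equal to $0$ at the left terminals and $1$ at the right ones. Suppose that each edge carries a current $\theta_e\ge0$ towards its endpoint with the larger value of $v$, that $\theta_e=0$ if $[v]_e=0$, and that Kirchhoff's law holds away from the terminals. Let $\Phi>0$ be the total current.

Join the left terminals to a new node and the right terminals to another. Join these two nodes by a return edge around the rectangle. The current extends to a circulation. Hence there is a function $\psi$ on the faces whose jump across each edge is the current in it, with $\psi=0$ on the face below the network and $\psi=\Phi$ on the face above. A number is \emph{regular} if it is not a value of $\psi$.

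\begin{lemma}\label{stream}
For regular $y\in(0,\Phi)$, the original edges that separate $\{\psi<y\}$ from $\{\psi>y\}$ form a path $\gamma_y$ from a left terminal to a right terminal, along which $v$ strictly increases. An original node lies on $\gamma_y$ if and only if it touches faces of both sets. Moreover,
\begin{equation}\label{coarea}
|\{y:e\in\gamma_y\}|=\theta_e,\qquad\sum_{e\in\gamma_y}|[v]_e|=1.
\end{equation}
\end{lemma}
\begin{proof}
Take any regular $y$, and direct the separating edges along the current. Around each node they alternately enter and leave, so they split into directed cycles. Since $v$ increases along the original edges, each cycle contains the return edge. There is therefore exactly one cycle if $0<y<\Phi$, and none otherwise. All the assertions follow.
\end{proof}

Let $v_Q$ minimize $\E_Q$ among the functions equal to $0$ and $1$ on the two ends of $Q$. The next lemma is the main step.

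\begin{lemma}\label{poincare}
Let $\tau\ge1$. There are at most $4\nu_Q(\tau)+3$ linear functionals such that every function $u$ on $G_Q$ annihilated by them satisfies
\begin{equation}\label{wp}
\sum_{e=pp'\in G_Q}c_e[v_Q]_e^2\max\big(u(p)^2,u(p')^2\big)\le C\tau\,\E_Q(u).
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{stream} with $v=v_Q$ and $\theta_e=c_e|[v]_e|$. Let $f(y)$ be the value of $u$ at the first node of $\gamma_y$, and let $o(y)$ be the oscillation of $u$ on $\gamma_y$. By \eqref{coarea} and the Cauchy--Schwarz inequality,
\begin{equation}\label{osc}
\int_0^\Phi o^2dy\le\int_0^\Phi\sum_{e\in\gamma_y}\frac{[u]_e^2}{|[v]_e|}\,dy\le\E_Q(u).
\end{equation}
Again by \eqref{coarea}, the left side of \eqref{wp} is at most $\int_0^\Phi\max_{\gamma_y}u^2\,dy$. It therefore suffices to bound $\int_0^\Phi f^2dy$.

\emph{Step 1. Comparison of two streamlines.} For regular $y<y'$, let $K(y,y')$ be the minimum of $\E_Q(g)$ over all $g$ such that $g=0$ at nodes touching a face with $\psi<y$, and $g=1$ at nodes touching a face with $\psi>y'$. If $\gamma_y$ and $\gamma_{y'}$ meet, these conditions conflict and we put $K=\infty$. For an interval $I$, let $\E_I(u)$ be the energy of the edges whose two faces both have $\psi\in I$. We claim that
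\begin{equation}\label{gap}
|f(y)-f(y')|\le o(y)+o(y')+\big(\E_{(y,y')}(u)/K(y,y')\big)^{1/2}.
\end{equation}
This is clear unless the values of $u$ on the two paths are strictly separated. Suppose, after a change of sign, that $s=\max_{\gamma_y}u<s'=\min_{\gamma_{y'}}u$. Give $g$ its prescribed values, and elsewhere let $g$ be $(u-s)/(s'-s)$ truncated to $[0,1]$. If $[g]_e\ne0$, both faces of $e$ have $\psi\in(y,y')$. An endpoint of such an edge with a prescribed value lies on $\gamma_y$ or $\gamma_{y'}$, and there the truncation has the same value. Hence $(s'-s)^2K(y,y')\le\E_{(y,y')}(u)$, which proves \eqref{gap}.

\emph{Step 2. A partition.} Call $(a,b)\subset(0,\Phi)$ \emph{split} if there are regular $a<y<y'<b$ with
\[
\tau K(y,y')<\min(y-a,\,b-y').
\]
An interval containing a split interval is split. A split interval contains a value of $\psi$. Starting from $z_0=0$, let $z_{j+1}$ be the supremum of all $b\le\Phi$ such that $(z_j,b)$ is not split. Then $z_{j+1}>z_j$, the interval $(z_j,z_{j+1})$ is not split, and $(z_j,z_{j+2})$ is split. The process ends with $z_n=\Phi$ for some $n$.

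Take two adjacent split intervals $(a,b)$ and $(b,b')$. Let $y_1<y_1'$ and $y_2<y_2'$ be their pairs, and let $g_1,g_2$ be the corresponding minimizers, which take values in $[0,1]$. Put $g=\min(g_1,1-g_2)$. It can be nonzero only at nodes all of whose faces have $\psi\in(a,b')$. In particular it vanishes on the walls. It equals $1$ on $\gamma_y$ for $y_1'<y<y_2$. Applying the estimate \eqref{osc} to a test function $\zeta$ on these streamlines, we obtain
\[
\C(g)\ge y_2-y_1'>\tau\big(K(y_1,y_1')+K(y_2,y_2')\big)\ge\tau\E_Q(g).
\]
Thus each interval $(z_{4j},z_{4j+4})$ yields a channel that satisfies \eqref{strong}, and these channels have disjoint supports. Hence $n\le4\nu_Q(\tau)+3$. Our functionals are the integrals of $f$ over the $n$ intervals $(z_j,z_{j+1})$.

\emph{Step 3. An interval that is not split.} Let $I=(a,b)$ be one of these intervals. Define
\[
I_j=\big(a+2^{j-2}|I|,\ a+2^{j-1}|I|\big)\qquad\text{for }j\le0,
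\]
and let $I_{1-j}$ be the mirror image of $I_j$ in $I$. Let $U_j$ be the interval formed by $I_j$ and $I_{j+1}$. Regular $y<y'$ in $U_j$ satisfy $\min(y-a,b-y')\ge|U_j|/3$, so that $K(y,y')\ge|U_j|/(3\tau)$. Square \eqref{gap} and integrate over $U_j\times U_j$. If $f_j$ is the mean of $f$ on $I_j$, this gives
\[
\int_{I_j}(f-f_j)^2dy+|I_j|(f_j-f_{j+1})^2\le C\tau D_j,\qquad
D_j=\int_{U_j}o^2dy+\E_{U_j}(u).
\]
The lengths $|I_j|$ decrease geometrically in both directions. By telescoping,
\[
|I_j|^{1/2}|f_j-f_0|\le C\sum_i2^{-|i-j|/2}(\tau D_i)^{1/2}.
\]
Young's convolution inequality and the condition $\int_If=0$ now show that
\[
\int_If^2dy\le\int_I(f-f_0)^2dy\le C\tau\Big(\int_Io^2dy+\E_I(u)\Big).
\]
Summing over the intervals and using \eqref{osc} completes the proof.
\end{proof}

\begin{lemma}\label{upperlem}
There is a scaling $\L$ of range $5\ell$ with the following property. For every $\tau\ge1$ there is a subspace $Y$ of codimension at most $C(\nu_\ell(\tau)+N/\ell^2)$ such that $a'(\L Bw)\le C\tau a'(w)$ on $B^{-1}Y$.
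\end{lemma}
\begin{proof}
For a coarse square $S$, let $S^+$ and $S^*$ be the concentric groups of $3\times3$ and $7\times7$ coarse squares, intersected with $\om$. Each side of $S$ that is not on $\pa\om$ faces a block $Q\subset S^+$, namely the adjacent column or row of $S^+$. Take whichever of $v_Q$ and $1-v_Q$ equals $1$ on the end facing $S$, and extend it by $1$ to the rest of $S^+$. Let $\vartheta_S$ be the nodal product of these functions, at most four in number, extended by zero outside $S^+$.

Then $0\le\vartheta_S\le1$, and $\vartheta_S=1$ on $S$. It vanishes on the sides of $S^+$ that are not on $\pa\om$. Consequently the partition of unity $\chi_S=\vartheta_S/\sum_{S'}\vartheta_{S'}$ satisfies, on every edge of $G$,
\begin{equation}\label{pu}
|[\chi_S]_e|\le C\sum_{Q:\,e\in G_Q}|[v_Q]_e|.
\end{equation}

For $w\in\wtw$, let $u_S$ minimize $d_{S^*}(w-u)$ over the restrictions $u$ of $V_h$ to $S^*$. If $S^*$ does not touch $\pa\om$, fix the free constant by matching $w$ at one node of $S$. The map $w\mapsto u_S$ is linear, and $u_S=w$ on $S^*$ if $w\in\whw$. Since it is an orthogonal projection for $d_{S^*}$, Lemma~\ref{network} gives
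\begin{equation}\label{local}
\E_{S^*}(u_S)+\E_{S^*}^\pa(u_S)\le Cd_{S^*}(w).
\end{equation}
Define $Pw=\sum_S\chi_Su_S\in V_h$, using nodal products. As $P$ is the identity on $\whw$, the formula $\L Bw=w-Pw$ defines a scaling. A jump in $X_E$ has a preimage $w$ supported in the two subdomains at $E$. Then $u_S=0$ unless $S^*$ contains one of them, so $\L$ has range $5\ell$.

Say that $S$ is \emph{near} a block $Q$ if $S^+$ and $Q$ share a subdomain. In that case $Q\subset S^*$. For every block $Q$ and all $S,S'$ near it, we require that the functionals of Lemma~\ref{poincare} annihilate $u_S-u_{S'}$. These differences vanish for $w\in\whw$, so the conditions depend only on $Bw$. They define a subspace $Y$ of the stated codimension.

Let $Bw\in Y$, and consider an edge $e=pp'$ of $G$. Only boundedly many $\chi_S$ are nonzero at $p$ or $p'$. Let $S_0$ be one of the corresponding squares. Since $\sum_S[\chi_S]_e=0$,
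\[
[Pw]_e=\sum_S\chi_S(p)[u_S]_e+\sum_S[\chi_S]_e\,(u_S-u_{S_0})(p').
\]
If $e\in G_Q$, all the squares occurring here are near $Q$. By \eqref{pu} and \eqref{wp},
\[
\E_\om(Pw)\le C\sum_S\E_{S^*}(u_S)+C\tau\sum_Q\sum_{S,S'\text{ near }Q}\E_Q(u_S-u_{S'}).
\]
By convexity we also have $\E_\om^\pa(Pw)\le\sum_S\E^\pa_{S^*}(u_S)$. The patches have bounded overlap. Hence \eqref{equiv}, Lemma~\ref{network} and \eqref{local} give $a'(Pw)\le C\tau a'(w)$, and the lemma follows.
\end{proof}

Two numbers per block already bound the count. Let $\C_Q^\parallel$ and $\C_Q^\perp$ be the effective conductances of $G_Q$ between its ends and between its walls.

\begin{corollary}\label{aniso}
We have $\nu_Q(\tau)^2\le2\C_Q^\parallel/(\tau\C_Q^\perp)$. In particular, for $\ell=1$,
\[
k(5,C)\le CN+C\sum_Q\big(\C_Q^\parallel/\C_Q^\perp\big)^{1/2}.
\]
\end{corollary}
\begin{proof}
Let $u_a$ be disjoint channels satisfying \eqref{strong}. Their cores are disjoint, so $\tau\sum_a\E_Q(u_a)\le\C_Q^\parallel$. Let $v$ be the unit potential between the walls. By planarity, each of its streamlines meets each core. Integration over the streamlines gives
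\[
\C_Q^\perp\le\sum_ec_e|[v]_e|\,|[u_a]_e|\le\E_Q(u_a)^{1/2}\Big(\sum_{e:\,[u_a]_e\ne0}c_e[v]_e^2\Big)^{1/2}.
\]
Each edge occurs for at most two channels, so $\sum_a1/\E_Q(u_a)\le2/\C_Q^\perp$. The first assertion follows from the Cauchy--Schwarz inequality, and the second from \eqref{upper}.
\end{proof}

\section{Random Media}

In this section we use the conforming variant on a uniform mesh of squares, each cut by a diagonal. Lengths are measured in mesh units. The diagonals do not contribute to the FE energy, so we omit them from $G$. This affects nothing in Sections 2--4.

The coefficient is the restriction of a random field with a value $\al_z\in(0,\infty)$ on each unit square $z$ of the plane. For an integer $r\ge1$, we assume the following.
\begin{itemize}
\item[(M1)] There are independent real random variables $\xi_z$ such that $\al_z$ is a Borel function of those $\xi_{z'}$ with $|z'-z|_\infty\le r$.
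\item[(M2)] The law of the field is invariant under translations by $r\Z^2$ and under the quarter turn about the origin.
\end{itemize}
Every i.i.d.\ field qualifies, with $r=1$. We assume no bounds, no moments and no positive association.

\begin{theorem}\label{random}
Under {\rm(M1)} and {\rm(M2)}, every block with $\ell=1$ satisfies $\Ex\,\nu_Q(1)\le Cr$. Consequently, the method of Lemma~\ref{upperlem}, with $\ell=\tau=1$, has condition number at most $C$ for every realization, and uses on average at most $Cr$ constraints per subdomain. The constant does not depend on the law, on $H/h$ or on $N$.
\end{theorem}

We need some notation. An edge $e$ of the infinite grid between the squares $z,z'$ has $c_e=\al_z+\al_{z'}$. For $t>0$, give $e$ the weight $\omega_e=c_e/t$, and give the edge of the dual grid that crosses it the weight $t/c_e$. Superscripts $+$ and $-$ refer to the primal and the dual grid. An \emph{arc} is a simple curve in one of the grids. It \emph{uses} an edge if it contains a piece of that edge of positive length. For a family $\Gamma$ of arcs, define
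\[
\kappa(\Gamma)=\inf_\sigma\sum_e\varphi_e(\sigma_e),\qquad
\varphi_e(s)=\int_0^s\min(\omega_es',1)\,ds'.
\]
The infimum is over all $\sigma\ge0$ whose sum over the edges used by each arc of $\Gamma$ is at least $1$.

A \emph{bundle of size $q$} is a measure on $\Gamma$ of mass $q$ with the following property: the mass $\theta_e$ of the arcs that use $e$ satisfies $\theta_e\le1$ and $\sum_e\theta_e^2/\omega_e\le q$. We use three facts.
\begin{itemize}
\item[(a)] If each arc of $\Gamma$ contains an arc of $\Gamma_1$ or $\Gamma_2$, then $\kappa(\Gamma)\le\kappa(\Gamma_1)+\kappa(\Gamma_2)$.
\item[(b)] If each arc of $\Gamma$ contains $m\ge2$ nonoverlapping arcs of $\Gamma_1$, each of diameter greater than $1$, then $\kappa(\Gamma)\le(2/m)\kappa(\Gamma_1)$.
\item[(c)] If $\Gamma$ carries a bundle of size $q$, then $q\le2\kappa(\Gamma)$.
\end{itemize}
For (a), take the maximum of two functions $\sigma$. For (b), an edge is used by at most two of the subarcs, so we may multiply $\sigma$ by $2/m$ and use convexity. For (c), sum the inequality $\theta_e\sigma_e\le\varphi_e(\sigma_e)+\theta_e^2/(2\omega_e)$.

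Rectangles may have any orientation, and come with a distinguished pair of opposite sides. The distance between these sides is the \emph{length}, and the other dimension is the \emph{width}. We take rectangles in general position: no node of either grid lies on the boundary, and no corner lies on a grid. Let $\Gamma^\pm(R)$ be the arcs in $R$ that join the distinguished sides.

\begin{lemma}\label{bk}
Let $R$ have length and width at least $2$. If $\Gamma^\pm(R)$ carries a bundle of size $2$ with probability at most $1/2$, then $\Ex\,\kappa(\Gamma^\pm(R))\le Cr$.
\end{lemma}
\begin{proof}
Clip the grid to $R$, and delete the pieces of edges that end on the two other sides. The points on the distinguished sides are the terminals. Let $v$, with $0\le v\le1$, minimize $\sum_e\varphi_e(|[v]_e|)$ subject to the terminal values $0$ and $1$. The currents $\theta_e=\min(\omega_e|[v]_e|,1)$ satisfy Kirchhoff's law, so Lemma~\ref{stream} applies. Taking $\sigma_e=|[v]_e|$ shows that $\kappa\le\sum_e\theta_e|[v]_e|=\Phi$.

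For an interval $I\subset(0,\Phi)$, Lebesgue measure on $\{\gamma_y\}_{y\in I}$ is a bundle of size $|I|$. Indeed, its loads satisfy $\theta_e^I\le\theta_e\le1$, and
\[
\sum_e(\theta_e^I)^2/\omega_e\le\sum_e\theta_e^I|[v]_e|=|I|.
\]
The function $\psi$ changes by at most $1$ across an edge. Following a straight segment in $R$, we see that $|y-y'|\le C(d+1)$ whenever $\gamma_y$ and $\gamma_{y'}$ come within distance $d$. By (M1), if $\Phi\ge C_1rj$ for a suitable constant $C_1$, there are $j$ bundles of size $2$ whose edge weights are determined by disjoint sets of the variables $\xi_z$.

The van den Berg--Kesten--Reimer inequality states that Borel events $A_1,\dots,A_j$ in a finite product of real probability spaces occur on disjoint sets of coordinates with probability at most $\prod_i\Pb(A_i)$; see \cite{Re00} and \cite[Theorem 6]{AGH}. Hence $\Pb(\kappa\ge C_1rj)\le2^{-j}$ for all $j$.
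\end{proof}

\begin{lemma}\label{crooked}
Let $m\ge30$. A curve of diameter at least $D$ contains $m$ nonoverlapping subcurves of diameter at least $D/20$, or else a subcurve whose extent is $a\in[D/2,D]$ in some direction and at most $a-D/(2m)$ in the perpendicular direction.
\end{lemma}
\begin{proof}
Let $s_j$ be the first time at which the initial part of the curve $\gamma$ has diameter $D/2+jD/(2m)$, for $0\le j\le m$. If the first alternative fails, some $\gamma[s_{j-1},s_j]$ has diameter less than $D/20$. Let $a$ be the diameter of $\gamma[0,s_j]$. It is attained by $p=\gamma(s_j)$ and another point $p'$.

All of $\gamma[0,s_j]$ lies within distance $a$ of both $p$ and $p'$, and hence within $\sqrt3a/2$ of the line through them. Consider the difference of two of its points in the direction perpendicular to this line. If both come before time $s_{j-1}$, it is at most $a-D/(2m)$. Otherwise it is at most $\sqrt3a/2+D/20\le a-D/60$.
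\end{proof}

For $z\in r\Z^2$, let $\Gamma_L^\pm(z)$ be the arcs of diameter $L$ that start within distance $L$ of $z$. By (M2), the number $k_L^\pm(t)=\Ex\,\kappa(\Gamma_L^\pm(z))$ does not depend on $z$.

\begin{lemma}\label{rsw}
For every $L\ge r$ there is a $t>0$ with $k_L^+(t)+k_L^-(t)\le Cr$.
\end{lemma}
\begin{proof}
We first fix $t$ and show that
\begin{equation}\label{minbound}
\min(k_L^+,k_L^-)\le Cr\qquad\text{for all }L\ge r.
\end{equation}
Taking $\sigma=1/L$ on the edges within distance $2L$ of $z$ gives $\kappa(\Gamma_L^\pm(z))\le CL$. We may therefore assume that $L\ge L_0r$, with a large absolute constant $L_0$.

There are at most $J$ points $z'\in r\Z^2$, with $J$ absolute, such that every subarc of diameter at least $L/40$ of an arc in $\Gamma_L^\pm(0)$ contains an arc of some $\Gamma^\pm_{L/40}(z')$. Apply Lemma~\ref{crooked} with $D=L/2$ and $m=\max(30,4J)$. In the second alternative, the subcurve crosses any rectangle close to a slightly shortened and widened copy of its bounding rectangle. Thus it crosses a member of a fixed family $\mathcal R$ with $|\mathcal R|\le C$. Each member has length at most $D$ and width at least $D/4$, and its length exceeds its width by at least $\eta=D/(8m)$. By (a) and (b),
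\begin{equation}\label{rec}
k_L^+\le\tfrac12k_{L/40}^++\sum_{R\in\mathcal R}\Ex\,\kappa(\Gamma^+(R)).
\end{equation}
If Lemma~\ref{bk} applies to every $\Gamma^+(R)$, the last sum is at most $Cr$.

Suppose instead that some $\Gamma^+(R)$ carries a bundle of size $2$ with probability greater than $1/2$. Let $R'$ be the same rectangle with the other sides distinguished. Every arc of $\Gamma^+(R)$ meets every arc of $\Gamma^-(R')$, and the weights of crossing edges are reciprocal. Bundles of size $2$ on both families, with loads $\theta$ and $\theta'$, would therefore give $4\le\sum_e\theta_e\theta'_e\le2$, by the Cauchy--Schwarz inequality. So Lemma~\ref{bk} applies to $\Gamma^-(R')$. By (M2), it also applies to the images of $R'$ under the quarter turn and translations by $r\Z^2$.

Let $b$ be the length of $R'$, so that its width is at least $b+\eta$. Stop an arc of $\Gamma_L^-(0)$ when the larger of its extents along the two axes of $R'$ reaches $b+\eta/2$. The stopped arc crosses any suitably turned image of $R'$ whose center is within $\eta/4$ of the center of its bounding rectangle. Since $\eta\ge8r$ for large $L_0$, a bounded number of images suffices for all arcs. By (a), $k_L^-\le Cr$.

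We have shown that $k_L^-\le Cr$ or $k_L^+\le\frac12k^+_{L/40}+Cr$. The same holds with the signs exchanged. Hence
\[
\min(k_L^+,k_L^-)\le\tfrac12\min(k^+_{L/40},k^-_{L/40})+Cr,
\]
and iteration proves \eqref{minbound}.

Multiplying all weights by $\lambda\ge1$ multiplies $\kappa$ by a number in $[1,\lambda]$. Thus $k_L^+$ and $k_L^-$ are positive, continuous and monotone in $t$. By dominated convergence, $k_L^+\to0$ as $t\to\infty$, and $k_L^-\to0$ as $t\to0$. Choose $t$ so that they are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{random}]
Let $n=H/h$. If $n<2r$, then $\nu_Q\le3n+1\le Cr$, since every core meets the left end. Otherwise take $t$ from Lemma~\ref{rsw} with $L=n/2$. Let $\Gamma^\pm$ be the arcs of diameter at least $L$ that start within distance $1$ of the left end of $Q$. By (a), $\Ex\,\kappa(\Gamma^\pm)\le Cr$.

Take disjoint channels with $\C(u_a)>\E_Q(u_a)$. Each satisfies $\C(u_a)>t$ or $\E_Q(u_a)<t$. Let $n^+$ and $n^-$ be the numbers of channels of these two kinds.

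For the first kind, decompose the unit current through the core into paths. This is a bundle of size $1$, since its energy for the weights $c_e/t$ is at most $t/\C(u_a)$. The cores are disjoint, so $n^+\le2\kappa(\Gamma^+)$ by (c).

For the second kind, let $s\in(0,1)$ differ from the values of $u_a$. Every path between the walls meets the core, and so contains an edge along which $u_a$ crosses $s$. By planar duality, the interior edges of this type are crossed by a dual path from the first to the last column of cells of $Q$. Choosing $s$ uniformly gives a probability measure on $\Gamma^-$ with loads $\theta_e\le|[u_a]_e|$. Its energy for the dual weights is at most $\E_Q(u_a)/t<1$. Each edge occurs for at most two channels. Half the sum of these measures is therefore a bundle of size $n^-/2$, and $n^-\le4\kappa(\Gamma^-)$.

Taking expectations gives $\Ex\,\nu_Q(1)\le Cr$. The remaining assertions follow from Lemma~\ref{upperlem}.
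\end{proof}

Our proof of Theorem~\ref{random} does not cover the DG coupling, because the links make the network nonstationary.

\section{Examples}

\begin{example}[Edge islands]\label{islands}
Consider either discretization with $\ell=1$. Suppose that a block contains a straight strip of width $\eta H$ that runs from wall to wall, parallel to the ends. Assume that $\eta H$ exceeds a sufficiently large multiple of the mesh sizes, and that $\underline\al\le\al\le\overline\al$ on the triangles meeting the strip.

The interpolant of a function that rises from $0$ to $1$ across the middle third of the strip gives $\C_Q^\parallel\le C\overline\al/\eta$. Integration along the strip, including the jumps at the interfaces, gives $\C_Q^\perp\ge c\eta\underline\al$. By Corollary~\ref{aniso},
\[
\nu_Q(\tau)^2\le C\,\overline\al/(\underline\al\,\eta^2\tau),
\]
whatever $\al$ is elsewhere. For $\eta\simeq h/H$ we recognize the factor $(H/h)^2\overline\al/\underline\al$ of \cite{DMRX}, but the strip need not be a boundary layer.

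Now center a rectangle at the midpoint of each subdomain edge, of length $H/2$ along the edge and $H/4$ across it. Let $\al$ be arbitrary in these rectangles and equal to $1$ elsewhere. For large $H/h$, every block contains a strip with $\eta=1/16$ and $\underline\al=\overline\al=1$. For bounded $H/h$, the number $\nu_Q$ is trivially bounded. Thus $k(5,C)\le CN$, independently of $H/h$ and of the values in the islands.
\end{example}

\begin{example}[Pointwise weights]\label{snakes}
No diagonal scaling achieves this. Take the DG method on matching uniform meshes, with $H/h$ large. In mesh units, with an interior edge on the horizontal axis, let a \emph{snake} consist of the three bars $[0,1]\times[-2,2]$, $[2,3]\times[-2,2]$, $[4,5]\times[-2,2]$, joined by $[0,3]\times[1,2]$ and $[2,5]\times[-2,-1]$. Place $cH/h$ separated snakes in the rectangle of Example~\ref{islands} at every interior edge. Let $\al=\hat\al\ge1$ on the snakes and $\al=1$ elsewhere.

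The edge cuts a snake into four pieces. In the lower subdomain, let $w$ be $1$ at the nodes of the lower half of the first bar. In the upper subdomain, let $w$ be $1$ at the nodes of the arch formed by the first two bars. Let $w$ vanish at all other nodes, and let each copy equal the trace from its own subdomain. Then $a'(w)\le C$, and $w$ jumps only at the second bar.

With diagonal weights, $\L Bw$ vanishes where the first and third bars cross the edge. At a node where the second bar crosses, its value and the copy of that value differ by $1$. The two arches and the penalty term then force $a'(\L Bw)\ge c\hat\al$. These estimates add over the snakes. Hence every diagonal scaling has $\lambda_{\max}\ge c\hat\al$ unless it uses at least $cNH/h$ constraints.
\end{example}

\begin{example}[Stripes]
In the setting of Section 5, let $\al=\hat\al$ in every fourth row of cells and $\al=1$ elsewhere. The indicator of the nodes of a stripe that avoids the walls is a channel. For $\ell=6$, its conductance is at least $c\hat\al h/H$ and its leakage is at most $CH/h$. By \eqref{lower}, for large $H/h$ and $\hat\al\ge C\tau(H/h)^2$, every scaling of range $0$ needs at least $cNH/h$ constraints to reach $\lambda_{\max}\le\tau$.

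With $r=4$, this medium satisfies all hypotheses of Theorem~\ref{random} except invariance under the quarter turn. If the stripes are given a random direction and offset, it satisfies all of them except (M1). In both cases $\Ex\,\nu_Q(1)$ can be of order $H/h$, so neither hypothesis can simply be dropped.
\end{example}

\end{document}
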